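# The Exact Worst-Case Accuracy of Truncated Rank k Approximations from Block Lanczos Bidiagonalization, with an Application to MCGME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $PP^TA$ approximate $A$ with 2-norm error at most $\gamma$, and let $\sigma\ge\sigma_{k+1}(A)$. Truncating $PP^TA$ to rank $k$ can raise the error to $\sqrt{\sigma^2+\gamma^2}$. We ask how much of this damage remains if $d$ half steps of block Lanczos bidiagonalization are taken before the truncation, and we determine the worst case exactly. It is symmetric in $\sigma$ and $\gamma$, is given by Jacobi elliptic functions, and is at most $\sec\frac{\pi}{2d+4}\max\{\sigma,\gamma\}$, with equality when $\sigma=\gamma$. No gap, subspace angle or dimension enters. No deterministic algorithm that makes the same number of passes over $A$ has a smaller worst-case error. For bidiagonalization with a single starting vector, in contrast, changing one entry of the bidiagonal matrix before its SVD removes the damage completely once a tolerance is prescribed. We also prove that the rank $k$ approximation in Jia's modified CGME method is always more accurate than that in LSQR.

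## 1. Introduction and Preliminaries

Consider $A\in\mathbb R^{m\times n}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and a matrix $P$ with orthonormal columns such that
$$\|(I-PP^T)A\|\le\gamma,\tag{1.1}$$
where $\|\cdot\|$ is the 2-norm. Randomized range finders and Lanczos bidiagonalization both produce such matrices. Usually $P$ has more columns than the desired rank $k$, so one returns $[PP^TA]_k$, where $[M]_k$ denotes an SVD of $M$ truncated after $k$ terms.

Halko, Martinsson and Tropp [8, Theorem 9.3] bound the resulting error by $\sigma_{k+1}+\gamma$. Jia [9, Theorem 5.1] replaces $\sigma_{k+1}$ in this bound by $\sigma_{k+1}(P^TA)$. The two parts of the error have orthogonal column spaces, so the terms may also be added in squares. This familiar observation is the source of the factor $\sqrt2$ in [1]. A harmless truncation would have error at most $\max\{\sigma_{k+1},\gamma\}$, and we regard any excess as the damage done by truncation.

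Jia reached his bound through the Krylov solvers CGME and LSQR. At iteration $k$ they replace $A$ by rank $k$ matrices, whose errors interlace [9, Theorem 4.1]:
$$\gamma_1^{cgme}>\gamma_1^{lsqr}>\gamma_2^{cgme}>\gamma_2^{lsqr}>\cdots.\tag{1.2}$$
Consecutive approximations are one half step apart, that is, one product with $A$ or $A^T$. His modified CGME (MCGME) method truncates the rank $k+1$ approximation of CGME to rank $k$, and he shows that its error satisfies $\gamma_k^{mcgme}<2\gamma_k^{lsqr}$. Thus one of his results compares a truncated approximation with the same approximation before truncation, and the other compares it with the approximation one half step earlier. This suggests a question: *If bidiagonalization is continued for $d$ half steps beyond an approximation of accuracy $\gamma$, and is truncated only then, how much damage remains?*

The answer is the following function. Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ be the Jacobi elliptic functions of modulus $\kappa\in[0,1)$, with quarter period $K$. For $0<a\le b$, put
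$$F_d(a,b)=F_d(b,a)=\frac{a}{\operatorname{cn}\frac{K}{d+2}},\qquad\text{where }\kappa\text{ solves }\ \operatorname{dn}\frac{K}{d+2}=\frac ab .\tag{1.3}$$
We prove that the worst error under (1.1) and $\sigma_{k+1}\le\sigma$ is exactly $F_d(\sigma,\gamma)$. Moreover,
$$\max\{\sigma,\gamma\}<F_d(\sigma,\gamma)\le\sec\frac{\pi}{2d+4}\,\max\{\sigma,\gamma\}.$$
The excess decays like $\pi^2/(8d^2)$ in relative terms if $\sigma=\gamma$, and geometrically otherwise. An analogous bound holds for every singular value of the error. We also prove that $F_d(\sigma,\gamma)$ is the minimax error over all deterministic algorithms with the same number of passes.

Block Krylov low rank approximation has a large literature. Musco and Musco [12] show that a random start gives error $(1+\varepsilon)\sigma_{k+1}$ after $O(\varepsilon^{-1/2}\log n)$ steps. Tropp and Webber [14] give explicit bounds for the untruncated approximation, and Chen et al. [3] treat all block sizes. Deterministic bounds for the truncated approximation are due to Drineas et al. [5] and, without a gap at the index $k$, to Massey [11]. These analyses use the angles between the starting block and a dominant singular subspace, and they explain why the residual becomes small. We assume only (1.1), which allows such an angle to be $\pi/2$, and isolate the cost of truncation. The order $d^{-2}$ is familiar from these works. To our knowledge, the exact value was known only for $d=0$.

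Section 2 describes the approximations, and Section 3 develops the polynomial tools. Section 4 proves the upper bound and Section 5 its optimality. Section 6 treats a single starting vector and MCGME, and Section 7 concludes.

We work in exact arithmetic. Ties in $[M]_k$ may be broken arbitrarily. We write $\sigma_j(M)$ for the $j$-th largest singular value, $\preceq$ for the semidefinite order, and $T_j,U_j$ for the Chebyshev polynomials. We regard $\mathbb R^m$ and $\mathbb R^n$ as the two summands of $\mathbb R^{m+n}$, and for $M\in\mathbb R^{m\times n}$ we put
$$\widehat M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}.$$

## 2. The low rank approximations

**Algorithm 1: Truncation after $d$ half steps of block bidiagonalization**

1. Take $\mathcal S_{-1}=\{0\}$ and $\mathcal S_0=\operatorname{span}\{P\}$.
2. For $i=0,\dots,d-1$, let $\mathcal S_{i+1}=\mathcal S_{i-1}+\widehat A\mathcal S_i$.
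3. With $\Pi_d$ the orthogonal projector onto $\mathcal S_d$, let $A^{[d]}=\Pi_dA$ for even $d$ and $A^{[d]}=A\Pi_d$ for odd $d$.
4. Return $[A^{[d]}]_k$.

The subspaces lie alternately in $\mathbb R^m$ and $\mathbb R^n$, and $A^{[0]}=PP^TA$. Only new basis vectors have to be multiplied. Hence the algorithm makes $d+1$ passes over $A$, each with at most as many vectors as $P$ has columns.

Our upper bound also allows larger subspaces. We call $\mathcal S_0,\dots,\mathcal S_d$, lying alternately in $\mathbb R^m$ and $\mathbb R^n$, a *chain* if
$$\mathcal S_{i+1}\supseteq\mathcal S_{i-1}+\widehat A\mathcal S_i,\qquad i=0,\dots,d-1,\tag{2.1}$$
and we define $A^{[0]}$ and $A^{[d]}$ as in step 3.

For $m\ge n$, Lanczos bidiagonalization with one starting vector $p_1$ generates matrices $P_j=(p_1,\dots,p_j)$ and $Q_j=(q_1,\dots,q_j)$ with orthonormal columns such that
$$AQ_j=P_{j+1}B_j,\qquad P_j^TA=\bar B_jQ_j^T.$$
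Here $B_j$ is $(j+1)\times j$ lower bidiagonal, with diagonal $\alpha_1,\dots,\alpha_j$ and subdiagonal $\beta_2,\dots,\beta_{j+1}$, and $\bar B_j$ consists of its first $j$ rows. As in [9], we assume that there is no breakdown: $\alpha_1,\dots,\alpha_n$ and $\beta_2,\dots,\beta_n$ are positive. The approximations of CGME and LSQR are
$$D_{2j-1}=P_jP_j^TA,\qquad D_{2j}=AQ_jQ_j^T,$$
with errors $\gamma_j^{cgme}$ and $\gamma_j^{lsqr}$. The error of MCGME is $\gamma_k^{mcgme}=\|A-[D_{2k+1}]_k\|$. Any consecutive members of the sequence $\operatorname{span}\{P_1\},\operatorname{span}\{Q_1\},\operatorname{span}\{P_2\},\dots$ form a chain for $A$ or for $A^T$.

## 3. Some results on Zolotarev polynomials

Fix $\sigma,\gamma>0$ and $d\ge0$, and write
$$N=d+2,\quad a=\min\{\sigma,\gamma\},\quad b=\max\{\sigma,\gamma\},\quad h=K/N,\quad\lambda=F_d(\sigma,\gamma).$$
As a function of $\kappa$, $\operatorname{dn}h$ is continuous, equals $1$ at $\kappa=0$, and tends to $0$ as $\kappa\to1$. So the equation in (1.3) has a solution, and $\lambda>b$ because $\operatorname{cn}h<\operatorname{dn}h$.

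Our proofs work for any solution $\kappa$. Theorems 4.2 and 5.1 identify $\lambda$ as a maximum that does not refer to $\kappa$. Since $\kappa^2=(1-a^2/b^2)/(1-a^2/\lambda^2)$, the solution is therefore unique.

The first lemma is the classical Pell equation for Zolotarev's polynomial; see [2]. We include a proof to fix the normalization.

**Lemma 3.1.** *There are points $a=t_1>t_2>\dots>t_{2N-1}=-a$, symmetric about $0$, and a constant $c>0$ such that*
$$X(t)=\prod_{i=1}^{N-1}(t-t_{2i}),\qquad Y(t)=\prod_{i=1}^{N-2}(t-t_{2i+1})$$
*satisfy*
$$(\lambda^2-t^2)X(t)^2+(\sigma^2-t^2)(\gamma^2-t^2)Y(t)^2=c.\tag{3.1}$$

*Proof.* If $a=b$, then $\kappa=0$ and $\lambda=a\sec\frac\pi{2N}$. Take $t_j=\lambda\cos\frac{j\pi}{2N}$. Then (3.1) is a multiple of the identity $(1-x^2)U_{N-1}(x)^2+T_N(x)^2=1$ with $x=t/\lambda$.

Let $a<b$ and $\mathcal E=[0,a^2]\cup[b^2,\lambda^2]$, and let $K'$ be the complementary quarter period. The function $\operatorname{sn}^2z$ maps the rectangle with corners $0,K,K+\mathrm iK',\mathrm iK'$ conformally onto a half plane, and sends these corners to $0,1,\kappa^{-2},\infty$. Hence
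$$u=\frac{a^2\operatorname{sn}^2z}{\operatorname{sn}^2z-\operatorname{sn}^2h}$$
maps the rectangle onto a half plane, its left side onto $[0,a^2]$, its right side onto $[b^2,\lambda^2]$, and the point $h$ to $\infty$. By reflection, $\operatorname{Re}z/K$ is a harmonic function of $u$ off $\mathcal E$, with boundary values $0$ and $1$ on the two intervals. Its value at infinity is $1/N$. Thus the equilibrium measure $\mu$ of $\mathcal E$ gives mass $1/N$ to $[b^2,\lambda^2]$.

Since $N\mu$ gives integer mass to both intervals, the function
$$\Phi(u)=\operatorname{cap}(\mathcal E)^{-N}\exp\Big(N\int\log(u-v)\,d\mu(v)\Big)$$
is single valued off $\mathcal E$. Its boundary values on $\mathcal E$ are $\exp(\pm\mathrm i\pi N\mu([u,\infty)))$. Therefore $T=(\Phi+1/\Phi)/2$ extends across $\mathcal E$ to a polynomial of degree $N$ with leading coefficient $c_0>0$, and
$$T(u)=\cos\big(\pi N\mu([u,\infty))\big),\qquad u\in\mathcal E.$$

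It follows that $T(\lambda^2)=1$, $T(b^2)=-1$, and $T(t_j^2)=(-1)^j$ at certain points $a=t_1>\dots>t_N=0$. For $1<j<N$ these are local extrema, so we have found all $2N$ zeros of $T^2-1$. With $t_{2N-j}=-t_j$, this gives
$$T(t^2)-1=c_0(t^2-\lambda^2)X(t)^2,\qquad T(t^2)+1=c_0(t^2-a^2)(t^2-b^2)Y(t)^2.$$
Subtraction yields (3.1) with $c=2/c_0$. ∎

Identity (3.1) supplies both halves of our result. For the upper bound, it gives a polynomial of degree $d$ that lies between two resolvents.

**Lemma 3.2.** *There is a polynomial $\psi$ of degree $d$ such that*
$$\psi(u)\le\frac1{\gamma^2-u}\qquad\text{for }0\le u<\gamma^2,\tag{3.2}$$
$$\psi(u)\ge\frac1{\lambda^2-\min\{u,\sigma^2\}}\qquad\text{for all }u\ge0.\tag{3.3}$$

*Proof.* Define $W$ by $W(t^2)=X(t)^2$. It is monic of degree $d+1$, nonnegative on $[0,\infty)$, and has all its zeros in $[0,a^2)$. Put
$$\psi(u)=\frac{W(u)-W(\gamma^2)}{(u-\gamma^2)W(\gamma^2)}=\frac{1-W(u)/W(\gamma^2)}{\gamma^2-u}.$$
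Then (3.2) is immediate.

Setting $t=\gamma$ in (3.1) gives $c=(\lambda^2-\gamma^2)W(\gamma^2)$. Hence, with $u=t^2$,
$$(\lambda^2-u)\psi(u)-1=\frac{c-(\lambda^2-u)W(u)}{(\gamma^2-u)W(\gamma^2)}=\frac{(\sigma^2-u)Y(t)^2}{W(\gamma^2)}.$$
This proves (3.3) for $u\le\sigma^2$. Finally, $W$ is convex on $[a^2,\infty)$, which contains $\gamma^2$ and $\sigma^2$. So the difference quotient $\psi$ is nondecreasing there, and $\psi(u)\ge\psi(\sigma^2)=1/(\lambda^2-\sigma^2)$ for $u\ge\sigma^2$. ∎

For the lower bound, we read (3.1) as a determinant identity.

**Lemma 3.3.** *There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,N$, with zero diagonal and off-diagonal entries $\xi_1,\dots,\xi_N>0$, that has the following property. If $\chi_{i:j}$ is the characteristic polynomial of its principal submatrix $J_{i:j}$ on the indices $i,\dots,j$, then*
$$\chi_{0:N}=(t^2-\lambda^2)X,\quad\chi_{0:N-1}=(t^2-\sigma^2)Y,\quad\chi_{1:N}=(t^2-\gamma^2)Y,\quad\chi_{1:N-1}=X.$$

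*Proof.* We use the classical inverse eigenvalue theorem for Jacobi matrices; see [4]. It states that two monic polynomials of degrees $N+1$ and $N$ with real, strictly interlacing zeros are $\chi_{0:N}$ and $\chi_{0:N-1}$ for a unique symmetric tridiagonal $J$ with positive off-diagonal entries.

Since $\lambda>\sigma>t_2>t_3>\cdots$, the theorem applies to $(t^2-\lambda^2)X$ and $(t^2-\sigma^2)Y$. Both zero sets are symmetric about $0$. Reversing the signs of the diagonal of $J$ therefore preserves the data, so the diagonal vanishes by uniqueness.

The Desnanot–Jacobi identity for $tI-J$, and (3.1), read
$$\chi_{0:N-1}\,\chi_{1:N}-\chi_{0:N}\,\chi_{1:N-1}=(\xi_1\cdots\xi_N)^2,$$
$$\chi_{0:N-1}\,(t^2-\gamma^2)Y-\chi_{0:N}\,X=c.$$
At the $N+1$ zeros of $\chi_{0:N}$, the polynomials $\chi_{1:N}$ and $(t^2-\gamma^2)Y$ thus have the constant ratio $(\xi_1\cdots\xi_N)^2/c$. Both are monic of degree $N$, so they are equal and the ratio is $1$. Subtracting the two identities now gives $\chi_{1:N-1}=X$. ∎

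The function $F_d$ has the following elementary descriptions.

**Proposition 3.4.** *We have $F_d(b,b)=b\sec\frac\pi{2d+4}$ and*
$$F_0(a,b)^2=a^2+b^2,\qquad F_1(a,b)^2=\tfrac13\Big(a^2+b^2+2\sqrt{a^4-a^2b^2+b^4}\Big).$$
*For $a<b$,*
$$1-\frac{b^2}{F_d(a,b)^2}\le\frac4{U_{d+1}(b/a)^2},\tag{3.4}$$
*and the ratio of the two sides tends to $1$ as $d\to\infty$.*

*Proof.* The first formula is the case $\kappa=0$. For $d=0$ we have $X=t$ and $Y=1$, and the coefficient of $t^2$ in (3.1) gives $F_0$. For $d=1$ we have $X=t^2-x$ with $x=t_2^2$, and $Y=t$. Comparing coefficients gives $\lambda^2+2x=a^2+b^2$ and $x^2+2x\lambda^2=a^2b^2$. Eliminating $x$ yields
$$3\lambda^4-2(a^2+b^2)\lambda^2-(a^2-b^2)^2=0,$$
which gives $F_1$.

For $a<b$, write $b/a=\cosh\eta$ and $\rho=\sqrt{1-\kappa^2}/\kappa$. By (1.3), $\tanh\eta=\kappa\operatorname{sn}h$ and
$$1-b^2/\lambda^2=1-\operatorname{cn}^2h/\operatorname{dn}^2h=\rho^2\sinh^2\eta.$$
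The derivative of $\operatorname{artanh}(\kappa\operatorname{sn}v)$ is $\kappa\operatorname{cn}v/\operatorname{dn}v$, which decreases on $[0,h]$ from $\kappa$ to $\kappa b/\lambda$. Hence
$$(b/\lambda)\,\kappa K\le N\eta\le\kappa K.\tag{3.5}$$
The substitution $v=2\tan(\vartheta/2)$ gives
$$\kappa K=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{\rho^2+\sin^2\vartheta}}=\int_0^2\frac{dv}{\sqrt{\rho^2(1+v^2/4)^2+v^2}}\le\operatorname{arsinh}\frac2\rho.$$
Thus $\rho\sinh N\eta\le2$. This is (3.4), because $U_{N-1}(\cosh\eta)=\sinh N\eta/\sinh\eta$.

As $N\to\infty$ we get $\rho\to0$, so that $K=\log(4/\rho)+o(1)$, while $\kappa$ and $b/\lambda$ are $1-O(\rho^2)$. Then (3.5) gives $N\eta=\log(4/\rho)+o(1)$, that is, $\rho\sinh N\eta\to2$. ∎

## 4. The accuracy of truncated rank k approximations

For a chain (2.1), write
$$H=A^{[d]},\qquad C=A^{[d]}-A^{[0]},\qquad E=A-A^{[d]}.$$
The truncation acts on $H$, whereas (1.1) concerns $C+E$. The next lemma connects the two. It is a form of the moment matching property of the Lanczos process. Combining that property with one-sided polynomial approximation is a standard device in Gauss quadrature [7].

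**Lemma 4.1.** *For every polynomial $\psi$ of degree at most $d$,*
$$E\psi(H^TH)E^T=E\psi(C^TC)E^T,\qquad E^T\psi(HH^T)E=E^T\psi(CC^T)E.$$

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. The spaces $\mathcal L_i=\mathcal S_i\oplus\mathcal S_{i-1}$ increase with $i$, and $\widehat A\mathcal L_i\subseteq\mathcal L_{i+1}$ for $i<d$.

Viewing $\Pi_d$ as a projector in $\mathbb R^{m+n}$, we have $\widehat E=(I-\Pi_d)\widehat A(I-\Pi_d)$. This matrix annihilates both $\mathcal S_d$ and $\mathcal S_{d-1}$. So its range lies in $\mathcal L_d^\perp$, and $\widehat H=\widehat A$ on $\mathcal L_d$. As $\widehat H$ is symmetric, it maps $\mathcal L_{i+1}^\perp$ into $\mathcal L_i^\perp$ for $i<d$. Hence
$$\operatorname{range}(\widehat H^i\widehat E)\subseteq\mathcal L_{d-i}^\perp\subseteq\mathcal L_1^\perp,\qquad0\le i\le d-1.$$

The symmetric matrix $\widehat H-\widehat C=\widehat{A^{[0]}}$ has its range in $\mathcal L_1$, so it annihilates $\mathcal L_1^\perp$. By induction, $\widehat H^i\widehat E=\widehat C^i\widehat E$ for $0\le i\le d$. Multiplying each side on the left by its transpose gives $\widehat E\widehat H^{2i}\widehat E=\widehat E\widehat C^{2i}\widehat E$. The two diagonal blocks of this identity are the assertions for $\psi(u)=u^i$. ∎

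We can now prove the main bound.

**Theorem 4.2.** *Let $\mathcal S_0,\dots,\mathcal S_d$ be a chain, $k\ge0$ and $j\ge1$. Let $\sigma,\gamma>0$ satisfy*
$$\sigma_{k+1}(A^{[d]})\le\sigma,\qquad\sigma_j(A-A^{[0]})\le\gamma.$$
*Then*
$$\sigma_j\big(A-[A^{[d]}]_k\big)\le F_d(\sigma,\gamma).\tag{4.1}$$
*In particular, if $\mathcal S_0=\operatorname{span}\{P\}$, then*
$$\big\|A-[A^{[d]}]_k\big\|\le\sec\frac\pi{2d+4}\,\max\big\{\sigma_{k+1},\ \|(I-PP^T)A\|\big\}.\tag{4.2}$$

*Proof.* Let $R=H-[H]_k$, and first let $d$ be even. The columns of $R$ and $C$ lie in $\mathcal S_d$, and those of $E$ are orthogonal to it. Therefore
$$(A-A^{[0]})^T(A-A^{[0]})=C^TC+E^TE,\tag{4.3}$$
$$(A-[H]_k)^T(A-[H]_k)=R^TR+E^TE.\tag{4.4}$$

Since $F_d$ is homogeneous of degree one, we may multiply $\sigma$ and $\gamma$ by $1+\varepsilon$ and let $\varepsilon\downarrow0$ afterwards. We can thus assume that $M=\gamma^2I-C^TC$ is invertible.

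Let $\nu(\cdot)$ count the negative eigenvalues of a symmetric matrix. The two Schur complements of $\begin{pmatrix}M&E^T\\E&I\end{pmatrix}$ give
$$\nu(M-E^TE)=\nu(M)+\nu(I-EM^{-1}E^T).\tag{4.5}$$
By (4.3), the left side is at most $j-1$.

Take $\psi$ from Lemma 3.2. By (3.2), $M^{-1}-\psi(C^TC)$ has at most $\nu(M)$ negative eigenvalues. Since $\nu$ is subadditive, the decomposition
$$I-E\psi(C^TC)E^T=(I-EM^{-1}E^T)+E\big(M^{-1}-\psi(C^TC)\big)E^T$$
shows that
$$\nu\big(I-E\psi(C^TC)E^T\big)\le j-1.\tag{4.6}$$

The matrices $H^TH$ and $R^TR$ have a common orthonormal eigenbasis. Where the first has eigenvalue $u$, the second has an eigenvalue at most $\min\{u,\sigma^2\}$. So $M'=\lambda^2I-R^TR$ is positive definite, and (3.3) gives $M'^{-1}\preceq\psi(H^TH)$. By Lemma 4.1,
$$I-EM'^{-1}E^T\succeq I-E\psi(H^TH)E^T=I-E\psi(C^TC)E^T.$$
Now (4.6), and (4.5) with $M'$ in place of $M$, yield
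$$\nu(\lambda^2I-R^TR-E^TE)\le j-1.$$
By (4.4), this is (4.1).

For odd $d$, the rows of $R$ and $C$ lie in $\mathcal S_d$ and those of $E$ are orthogonal to it. The same argument then applies to the transposes, with the second identity of Lemma 4.1.

Finally, $\sigma_{k+1}(A^{[d]})\le\sigma_{k+1}$. Taking $j=1$ and letting $\sigma=\gamma$ decrease to the maximum in (4.2) proves (4.2). ∎

The factor in (4.2) falls quickly:

| $d$ | 0 | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| $\sec\frac{\pi}{2d+4}$ | 1.414 | 1.155 | 1.082 | 1.035 | 1.009 |

The decay is much faster when $\sigma\ne\gamma$. By Proposition 3.4, $F_0(\frac12,1)\approx1.118$, $F_1(\frac12,1)\approx1.009$ and $F_2(\frac12,1)<1.0007$.

**Remark 4.1.** The theorem holds for every $P$, so it applies to each outcome of any randomized range finder. Suppose that (1.1) has been certified, and discard all singular values of $A^{[d]}$ that are at most $\gamma$. The error is then at most $\gamma\sec\frac\pi{2d+4}$. The rank is at most the number of $\sigma_i$ exceeding $\gamma$, which is the least rank of any matrix within distance $\gamma$ of $A$.

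**Remark 4.2.** Whether Ritz values approximate the large singular values in their natural order is a central issue in [9]. Since $\sigma_i\le\|A-[A^{[d]}]_{i-1}\|$, Theorem 4.2 shows under (1.1) that
$$\sigma_i\cos\tfrac\pi{2d+4}\le\sigma_i(A^{[d]})\le\sigma_i\qquad\text{whenever }\ \sigma_i\cos\tfrac\pi{2d+4}>\gamma.$$
This holds however the singular values cluster.

## 5. The optimality of the bound and of Algorithm 1

Let $L$ be the lower bidiagonal matrix of size $(\lfloor N/2\rfloor+1)\times\lceil N/2\rceil$ whose entries in the positions $(1,1),(2,1),(2,2),\dots$ are the numbers $\xi_1,\dots,\xi_N$ of Lemma 3.3. Then $\widehat L$ is a symmetric permutation of $J$. Hence $\|L\|=\lambda$, and the other singular values of $L$ are below $a$. Replacing $\xi_N$ by zero leaves norm $\sigma$, and replacing $\xi_1$ by zero leaves norm $\gamma$.

**Theorem 5.1.** *For all $d,k\ge0$, $j\ge1$ and $\sigma,\gamma>0$, there are $A$ and $P$ for which Algorithm 1 gives equality in both hypotheses of Theorem 4.2 and in (4.1).*

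*Proof.* Take $A=\operatorname{diag}(sI_k,L,\lambda I_{j-1})$ with $s>\sigma$, and let $P$ consist of the first $k+1$ coordinate vectors. Then $A^{[0]}$ retains $sI_k$ and $\xi_1$, while $A^{[d]}$ retains $sI_k$ and $\xi_1,\dots,\xi_{N-1}$. Hence $\sigma_j(A-A^{[0]})=\gamma$ and $\sigma_{k+1}(A^{[d]})=\sigma$. The truncation keeps only $sI_k$, so the $j$-th singular value of the error is $\lambda$. ∎

For example, $d=1$ and $\sigma=\gamma=1$ give
$$L=\frac1{\sqrt3}\begin{pmatrix}\sqrt2&0\\1&\sqrt2\end{pmatrix}.$$
Its first column and last row have norm $1$, and its own norm is $2/\sqrt3=\sec\frac\pi6$.

One might hope to do better with other products, or with another way of reducing the rank. Consider any deterministic algorithm that is given $P,k,\sigma,\gamma$ and makes $d+1$ passes over $A$. In each pass it chooses up to $r$ vectors to be multiplied by $A$ and up to $r$ to be multiplied by $A^T$, using the results of earlier passes. It then returns an arbitrary matrix $Z$ of rank at most $k$.

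**Theorem 5.2.** *Let $k\ge1$, $r\ge k+1$ and $m,n\ge(d+3)(r+k+1)$, and let $P\in\mathbb R^{m\times(k+1)}$ have orthonormal columns. For every such algorithm there is an $A$ with*
$$\sigma_{k+1}=\sigma,\qquad\|(I-PP^T)A\|=\gamma,\qquad\|A-Z\|\ge F_d(\sigma,\gamma).$$
*Consequently, the minimax error under (1.1) and $\sigma_{k+1}\le\sigma$ is $F_d(\sigma,\gamma)$, and Algorithm 1 attains it.*

*Proof.* We construct $A$ while the algorithm runs, in the form
$$\widehat A=\sum_{i=1}^{N-1}\xi_i\,(V_{i-1}V_i^T+V_iV_{i-1}^T)+\xi_N\,(V_{N-1}wf^T+fw^TV_{N-1}^T).\tag{5.1}$$
Here $V_0=P$, each $V_i$ has $k+1$ columns, and $w\in\mathbb R^{k+1}$ is a unit vector. The blocks $V_0,\dots,V_{N-1},f$ lie alternately in $\mathbb R^m$ and $\mathbb R^n$, and together their columns are orthonormal.

When the vectors of pass $i$ are announced, $1\le i\le N-1$, choose $V_i$ orthogonal to the earlier blocks and to all vectors announced so far. The later blocks and $f$ will also be orthogonal to these vectors. By (5.1), the products requested in pass $i$ then depend only on $V_0,\dots,V_i$, so they can be supplied.

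After $Z$ is returned, choose $f$ orthogonal to all blocks, all announced vectors and the range of $Z$. The bound on $m,n$ leaves room for all these choices. The vector $w$ is still free.

For any $w$, splitting $\mathbb R^{k+1}$ into $\operatorname{span}\{w\}$ and its complement shows that $\widehat A$ is orthogonally similar to the direct sum of $J$, $k$ copies of $J_{0:N-1}$, and a zero matrix. Thus $\sigma_1=\lambda$ and $\sigma_2=\dots=\sigma_{k+1}=\sigma$. Projecting out $P$ leaves $J_{1:N}$ and $k$ copies of $J_{1:N-1}$, so $\|(I-PP^T)A\|=\gamma$.

Let $(x_0,\dots,x_N)^T$ be the positive eigenvector of $J$ for $\lambda$. The $\mathbb R^m$ component $y$ of $\sum_{i<N}x_iV_iw+x_Nf$ is a left singular vector of $A$ for $\lambda$. By the choice of $f$,
$$Z^Ty=Z^T\Big(\sum_{i<N,\ i\text{ even}}x_iV_i\Big)w.$$
This linear map of $w$ has rank at most $k$, so we can choose a unit $w$ with $Z^Ty=0$. Then $\|(A-Z)^Ty\|=\lambda\|y\|$. The last assertion follows from Theorem 4.2. ∎

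## 6. Truncation in Lanczos bidiagonalization and the accuracy of MCGME

We return to a single starting vector. For the ordinary truncated SVD, the worst case does not change.

**Theorem 6.1.** *If $\sigma\ge\sigma_{k+1}$ and $\gamma\ge\|A-D_i\|$ are positive, then*
$$\|A-[D_{i+d}]_k\|\le F_d(\sigma,\gamma).$$
*For $k\ge1$ and $i=2k+1$, the right side is the supremum of the left side over all such problems without breakdown.*

*Proof.* The bound is Theorem 4.2, applied to $A$ for odd $i$ and to $A^T$ for even $i$.

For sharpness, take the lower bidiagonal matrix $\operatorname{diag}(sI_k,L)$ with $\sigma<s<\lambda$, and replace its $k$ zero subdiagonal entries by $\varepsilon>0$. Call the result $A$. Starting from the first coordinate vector, the process reproduces the entries of $A$ without breakdown. We have $\|A-D_{2k+1}\|=\gamma$, and $D_{2k+1+d}$ is $A$ with $\xi_N$ replaced by zero.

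At $\varepsilon=0$, the $k$-th and $(k+1)$-th singular values of this last matrix are $s>\sigma$, so its truncation is continuous there. As $\varepsilon\to0$, the error therefore tends to $\lambda$, and $\sigma_{k+1}$ tends to $s$. Rescale $A$ by $\sigma/\sigma_{k+1}<1$ and let $s\downarrow\sigma$. ∎

The proof of Theorem 5.2 exploits the fact that the direction $V_{N-1}w$, through which the computed part of $A$ is coupled to the rest, is unknown. With one starting vector this direction is the last Lanczos vector, and a better truncation is possible.

Fix $1\le k<\ell\le n-1$, and let $e_\ell$ be the last coordinate vector of $\mathbb R^\ell$. For $z\ge1$ put
$$S(z)=B_{\ell-1}B_{\ell-1}^T+z\,\alpha_\ell^2e_\ell e_\ell^T.$$
This is $\bar B_\ell\bar B_\ell^T$ after $\alpha_\ell$ has been multiplied by $\sqrt z$. Clearly
$$S(z)\preceq S(tz)\preceq tS(z),\qquad t\ge1.\tag{6.1}$$

Let $\theta(z)$ be the $(k+1)$-th largest eigenvalue of $S(z)$, and let $\Pi(z)$ be the orthogonal projector onto $k$ dominant eigenvectors. Let $\Pi(\infty)$ project onto the span of $e_\ell$ and the $k-1$ dominant left singular vectors of $\bar B_{\ell-1}$, padded with a zero. For any orthogonal projector $\Pi$ of order $\ell$, define
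$$A_\Pi=P_\ell\,\Pi\,\bar B_\ell Q_\ell^T.$$
Each $A_{\Pi(z)}$ has rank $k$, and $A_{\Pi(1)}=[D_{2\ell-1}]_k$ is the ordinary truncation.

Now let $E=(I-P_\ell P_\ell^T)A$. For $\tau>\|E\|=\gamma_\ell^{cgme}$, put
$$\Delta=I-\tau^{-2}E^TE,\qquad\omega(\tau)=q_\ell^T\Delta^{-1}q_\ell.$$
The function $\omega$ is nonincreasing, and
$$1\le\omega(\tau)\le(1-\|E\|^2/\tau^2)^{-1}.\tag{6.2}$$

Weighting by $\Delta^{-1/2}$ is the device of Sou and Rantzer [13] for 2-norm approximation within a subspace; see also [10]. In general it requires knowledge of $E$. Here only the scalar $\omega(\tau)$ matters, and we will not need to compute it.

**Lemma 6.2.** *Let $\tau>\|E\|$. The numbers of singular values of $A-A_\Pi$ above and equal to $\tau$ are the numbers of eigenvalues of $(I-\Pi)S(\omega(\tau))(I-\Pi)$ above and equal to $\tau^2$, respectively.*

*Proof.* Since $EQ_{\ell-1}=0$, we have $Q_\ell^T\Delta^{-1}Q_\ell=\operatorname{diag}(1,\dots,1,\omega(\tau))$. So $G=\bar B_\ell Q_\ell^T\Delta^{-1/2}$ satisfies $GG^T=S(\omega(\tau))$. Moreover,
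$$\tau^2I-(A-A_\Pi)^T(A-A_\Pi)=\Delta^{1/2}\big(\tau^2I-G^T(I-\Pi)G\big)\Delta^{1/2}.$$
The matrices $G^T(I-\Pi)G$ and $(I-\Pi)GG^T(I-\Pi)$ have the same nonzero eigenvalues. Sylvester's law of inertia finishes the proof. ∎

**Theorem 6.3.** *Let $\tau_0=\max\{\sigma_{k+1},\gamma_\ell^{cgme}\}$.*

(i) *For any tolerance $\tau>\tau_0$, let $z_*=\sup\{z\ge1:\theta(z)\le\tau^2\}$, which depends only on $\bar B_\ell$, $k$ and $\tau$. Then*
$$\|A-A_{\Pi(z_*)}\|\le\tau.$$

(ii) *With $\varphi=(1+\sqrt5)/2$,*
$$\|A-A_{\Pi(\varphi)}\|\le\sqrt\varphi\,\tau_0<1.273\,\tau_0.$$

*Proof.* Let $\tau>\tau_0$ and $\omega=\omega(\tau)$. Lemma 6.2 with $\Pi=0$ gives
$$\theta(\omega)\le\tau^2.\tag{6.3}$$

(i) By (6.3), $\omega\le z_*$. Write $\Pi=\Pi(z_*)$. If $z_*$ is finite, then (6.1) gives
$$\|(I-\Pi)S(\omega)(I-\Pi)\|\le\|(I-\Pi)S(z_*)(I-\Pi)\|=\theta(z_*)\le\tau^2.$$
Suppose that $z_*=\infty$. The leading principal submatrix of $S(z)$ of order $\ell-1$ is $\bar B_{\ell-1}\bar B_{\ell-1}^T$. So the norm on the left equals $\sigma_k(\bar B_{\ell-1})^2=\lim_{z\to\infty}\theta(z)\le\tau^2$. In both cases Lemma 6.2 proves (i).

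(ii) Put $\tau'=\sqrt\varphi\,\tau$, $\omega'=\omega(\tau')$ and $\Pi=\Pi(\varphi)$.

If $\omega\le\varphi$, then $S(\omega')\preceq S(\varphi)$. Also $\theta(\varphi)\le\varphi\,\theta(1)\le\varphi\tau^2$, by (6.1) and (6.3).

If $\omega>\varphi$, then $\theta(\varphi)\le\tau^2$. Also $\omega'\le(1-1/\varphi)^{-1}=\varphi^2$ by (6.2), so $S(\omega')\preceq\varphi S(\varphi)$.

In both cases $\|(I-\Pi)S(\omega')(I-\Pi)\|\le\tau'^2$. Apply Lemma 6.2 at $\tau'$ and let $\tau\downarrow\tau_0$. ∎

**Remark 6.1.** By Theorem 6.1, the error of the ordinary truncation can approach $\sqrt2\,\tau_0$. Part (i) removes this loss with no further product with $A$. For finite $z_*$, the matrix $S(z_*)$ is Golub's Gauss–Radau modification [6] of $\bar B_\ell\bar B_\ell^T$ with prescribed eigenvalue $\tau^2$. Part (ii) needs no tolerance. We do not claim that its constant is the best possible.

MCGME discards only the smallest singular value. In this case the factor $2$ of [9], which Theorem 6.1 lowers to $2/\sqrt3$, can be removed altogether.

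**Theorem 6.4.** *For $k=1,\dots,n-2$, we have $\gamma_k^{mcgme}<\gamma_k^{lsqr}$.*

*Proof.* Take $\ell=k+1$ and $\tau=\gamma_k^{lsqr}$, so that $\tau>\|E\|$ by (1.2). Since $A-D_{2k}=E+\alpha_\ell p_\ell q_\ell^T$ and $E^Tp_\ell=0$, we have $\alpha_\ell^2q_\ell q_\ell^T\preceq\tau^2\Delta$. Equivalently, $\omega(\tau)\alpha_\ell^2\le\tau^2$.

The $(\ell-1,\ell)$ entry of $\bar B_\ell^T\bar B_\ell$ is $\alpha_\ell\beta_\ell\ne0$, so $e_\ell$ is not an eigenvector of this matrix. Its smallest eigenvalue $\theta(1)$ is therefore less than $\|\bar B_\ell e_\ell\|^2=\alpha_\ell^2$. With $\Pi=\Pi(1)$, (6.1) gives
$$\|(I-\Pi)S(\omega(\tau))(I-\Pi)\|\le\omega(\tau)\theta(1)<\omega(\tau)\alpha_\ell^2\le\tau^2.$$
By Lemma 6.2, $\gamma_k^{mcgme}=\|A-A_\Pi\|<\tau$. ∎

## 7. Conclusions

When truncation is postponed by $d$ half steps of block bidiagonalization, its worst-case error is the elliptic function $F_d(\sigma,\gamma)$. The Pell equation for Zolotarev's polynomial gives both the upper bound and the matrices that attain it. The relative damage is greatest when $\sigma=\gamma$, and no deterministic algorithm with the same number of passes has a better worst case.

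With one starting vector, the truncated SVD has the same worst case, but it is no longer the best choice. A Gauss–Radau modification meets every tolerance above $\max\{\sigma_{k+1},\gamma_\ell^{cgme}\}$. In addition, MCGME always uses a more accurate rank $k$ approximation than LSQR.

These results concern the approximation of $A$, and not the regularized solutions computed from it. We leave open whether Theorem 5.2 extends to randomized algorithms in large dimensions.
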